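# Learning to optimize with hidden constraints from feasible decisions alone

Claude

*Autonomous unpublished manuscript*

Babier, Chan, Diamant and Mahmood bound the probability that a learned generator is $(\delta,\epsilon)$-optimal on an unseen instance, provided that a $\delta$-barrier for all instances is already available. We prove such a guarantee when the barrier is unknown. We assume that some member of a classifier class of VC dimension $d$ is a $\delta$-barrier, and we learn from $N$ past decisions, each of which is $\epsilon$-optimal with probability at least $\kappa$. No oracle, infeasible example or convexity is used. With $\rho\asymp d\log(e\kappa N/d)/(\kappa N)$, the minimax probability of missing $\delta$-feasibility or an optimality tolerance $\tau$ has order $1$ for $\tau<\epsilon$, order $\sqrt\rho$ for $\epsilon<\tau<2\epsilon+\delta L$, and order $\rho$ for $\tau\ge 2\epsilon+\delta L$. Here $L$ is the Lipschitz constant of the objective. We also determine the optimal trade-off between violating the hidden constraints and losing to a past decision.

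# 1. Introduction

Suppose that a planner repeatedly minimizes a known objective $f$ over a feasible set $\mathcal X(u)$ that depends, in an unknown way, on a context $u$. She has a record of decisions that were accepted in the past. She wants a generator that returns a nearly feasible and nearly optimal decision for a new context.

Babier et al. (2018) approach this problem through a *$\delta$-barrier*: a classifier whose support contains $\mathcal X(u)$ and lies within distance $\delta$ of it. The minimizer $x^\lambda(u)$ of the resulting barrier problem is $(\delta,\epsilon)$-optimal, meaning that $f(x^\lambda(u))-\epsilon<f^*(u)<f(x^\lambda(u))+\delta L$, where $f^*(u)$ is the optimal value. Their generalization bound (their Theorem 3) transfers this property to a model $F^*$, taken from a class $\mathcal F$ and projected onto a known polytope in $\mathbb R^n$. With probability $1-\beta$ over $N$ training contexts,

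$$
\begin{aligned}
&\mathbb P\{f(F^*(u))-\epsilon-\gamma<f^*(u)<f(F^*(u))+\delta L+\gamma\}\\
&\qquad\ge 1-\frac{\frac1N\sum_i|f(F^*(u_i))-f(x^\lambda(u_i))|+K\sqrt{\frac{\log(1/\beta)}{2N}}+\sqrt{2n}\,L_\infty\mathfrak R_N(\mathcal F)}{\gamma}.
\end{aligned}\tag{1}
$$

Here $K$ is the range of $f$ on the polytope, $L_\infty\ge L$ is its sup-norm Lipschitz constant, and $\mathfrak R_N$ is the multivariate Rademacher complexity.

The hypothesis of (1) contains much of the learning problem, because a $\delta$-barrier already locates every optimal value to within $\delta L$. Babier et al. obtain one from the population distribution, with $\delta$ bounded only by the distance from the feasible set to the known polytope. Thus (1) measures the cost of imitating a solver, and leaves open the cost of learning the constraints. We determine that second cost.

## 1.1. Motivating application

In the radiation therapy application of Babier et al., a context is a patient's image, a decision is a dose distribution, and the hidden constraints express an oncologist's judgment. A clinic's archive contains approved plans. It need not contain rejected plans or say which approved plans were close to optimal, and each further label takes a physician's time. It is therefore useful to know what the archive alone can guarantee.

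## 1.2. Contribution

We replace the assumption that a $\delta$-barrier is *given* by the assumption that the classifier class *contains* one. Our results are as follows.

1. We construct a generator that loses to the past decision-maker on at most a fraction $\eta$ of instances and violates $\delta$-feasibility on at most a fraction $\alpha$. It needs
$$N=O\!\left(\frac{d\log(1/\alpha)}{\alpha\eta}\right)$$
records, whatever their quality, and this order is optimal (Theorem 1 and Proposition 1).

2. We prove out-of-sample feasibility and optimality guarantees with matching lower bounds (Theorems 2 and 3). If past decisions are $\epsilon$-optimal with probability at least $\kappa$ at each context, the minimax failure probabilities are as below. The lower bounds assume $d\ge2$, $\kappa\le1/2$ and $\kappa N\ge d$.

| Optimality tolerance | Minimax failure probability |
|---|---|
| $\tau<\epsilon$ | $\Theta(1)$ |
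| $\epsilon<\tau<2\epsilon+\delta L$ | $\Theta\Big(\sqrt{d\log(e\kappa N/d)/(\kappa N)}\Big)$ |
| $\tau\ge2\epsilon+\delta L$ | $\Theta\big(d\log(e\kappa N/d)/(\kappa N)\big)$ |

3. We deduce a version of (1) in which the constraints are learned (Corollary 1). Inequality (1) follows from the special case of a known barrier.

The guarantees are statistical. We do not claim that our generators can be computed efficiently.

# 2. Background and related work

Our work draws on inexact barrier methods, contextual optimization and learning from positive examples.

## 2.1. Interior point methods

Classical interior point theory starts from a barrier for the exact feasible set (Nesterov and Nemirovskii 1994). Babier et al. allow the barrier to overshoot by $\delta$, and refine it by sending generated decisions to an oracle. We keep their pairing of a generator with an adversarial classifier. Our adversary, however, ranges over mixtures of classifiers, weighted by their fit to the data. None of these mixtures needs to be a $\delta$-barrier.

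## 2.2. Learning to optimize

**2.2.1. The operations research perspective.** Inequality (1) builds on Bertsimas and Kallus (2020). Recent work on contextual constraints predicts their parameters or uncertainty sets from observed realizations (Im et al. 2025, Forner et al. 2026). We observe no constraint parameters.

The sampling term in bounds such as (1) can be sharpened by vector contraction (Maurer 2016) and by optimistic or margin bounds (Srebro et al. 2010, Larsen and Schalburg 2025, Høgsgaard 2026). Those tools compare a model's loss with its training loss. In our setting, neither the feasibility nor the optimality gap of a generated decision can be evaluated, even at a training context.

**2.2.2. The learning theory perspective.** The closest works concern learning from demonstrations and positive examples. Joshi et al. (2025) learn to match a demonstrator with a sample size logarithmic in the cardinality of a finite reward class. We treat VC classes and require the generator to reach the demonstrator's best quantiles at almost every context. Lee et al. (2025) learn binary classifiers from positive and imperfect unlabeled data by intersecting consistent hypotheses, with a sample size that is at best roughly quadratic in the inverse error. This is the nearest precedent for Theorem 1 when there are only two decisions. Hanneke et al. (2018) control the invalid outputs of a generative model, but use an oracle. To our knowledge, the sharp trade-off and the threshold $2\epsilon+\delta L$ are new.

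Several of our tools have earlier sources:

- Playing against all plausible evaluators comes from apprenticeship learning (Syed and Schapire 2007). Our pricing argument was also suggested by stable lotteries in committee selection (Jiang et al. 2020).
- Treating the new context symmetrically with the training contexts follows Haussler et al. (1994).
- The passage from leave-one-out bounds to high probability is due to Aden-Ali et al. (2023).
- Reducing a logarithm by requiring two independent runs to fail follows Aden-Ali et al. (2024).
- The logarithm in our lower bounds is akin to the one for $\varepsilon$-nets (Komlós et al. 1992).

# 3. Constrained optimization with an unidentified barrier

## 3.1. Notation

The letters $C$ and $c$ denote positive absolute constants. For $x>0$, let
$$\operatorname{Log}x=1+\log\max\{1,x\},\qquad \psi(x)=\min\{1,(\operatorname{Log}x)/x\}.$$
Then $\operatorname{Log}(xy)\le\operatorname{Log}x\cdot\operatorname{Log}y$, the function $\psi$ is nonincreasing, and $\psi(tx)\ge\psi(x)/t$ for $t\ge1$. By Sauer's lemma, a family of sets of VC dimension at most $d\ge1$ has at most
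$$\Pi(m):=\exp\big(d\operatorname{Log}(m/d)\big)$$
traces on any $m$ points. The open $\delta$-neighborhood of a set $\mathcal X$ is $\mathcal N_\delta(\mathcal X)$.

As is customary for leave-one-out constructions, we assume that the suprema and selections below are measurable. This is automatic for discrete data distributions.

## 3.2. Problem setup

Let $\mathcal P\subset\mathbb R^n$ be a known polytope and let $f$ be a linear objective with Euclidean Lipschitz constant $L>0$. Each context $u\in\mathcal U$ has an unknown, nonempty, compact feasible set $\mathcal X(u)\subseteq\mathcal P$, with optimal value $f^*(u)$. The data are $N\ge2$ independent pairs $z_i=(x_i,u_i)$ from a distribution $\mathbb P$ on $\mathcal P\times\mathcal U$.

We identify a classifier $B$ with its support $h=\{(x,u)\in\mathcal P\times\mathcal U:B(x,u)>0\}$. It *accepts* the pairs in $h$ and *rejects* the others. The learner knows a class $\mathcal H$ of classifiers with VC dimension at most $d$. Fix $\delta>0$.

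**Assumption 1.** *Some $h^*\in\mathcal H$ accepts $(x,u)\sim\mathbb P$ almost surely and is a $\delta$-barrier:*
$$\mathcal X(u)\subseteq\{x:(x,u)\in h^*\}\subseteq\mathcal N_\delta(\mathcal X(u))\quad\text{for all }u.$$

The acceptance condition holds whenever the recorded decisions are feasible. A *generator* is a possibly randomized map $G:\mathcal U\to\mathcal P$.

**Definition 1.** A decision $x$ is *$\tau$-acceptable* for $u$ if $x\in\mathcal N_\delta(\mathcal X(u))$ and $f(x)<f^*(u)+\tau$. The *failure probability* $\operatorname{err}_\tau(G)$ is the probability that $G(u)$ is not $\tau$-acceptable, over a new context and the generator's randomness.

A $\tau$-acceptable decision satisfies $f(x)-\tau<f^*(u)<f(x)+\delta L$, so it is $(\delta,\tau)$-optimal. The converse fails, since $(\delta,\tau)$-optimality does not bound the distance to the feasible set.

Finally, for $\epsilon>0$ and $\kappa\in(0,1]$, call a context *covered* if
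$$\mathbb P\{f(x)<f^*(u)+\epsilon\mid u\}\ge\kappa .$$
Let $\theta$ be the probability that a context is not covered, and put $\rho=\psi(\kappa N/d)$. The learner is not told which records are near-optimal. The solved instances $x^\lambda(u_i)$ in (1) correspond to $\kappa=1$ and $\theta=0$.

# 4. Generating decisions against all plausible barriers

This section constructs the generator and proves its in-sample guarantees. Assumption 1 and coverage are not needed here.

## 4.1. Overview of the algorithm

Fix $\eta\in(0,1]$ and an arbitrarily small optimization tolerance $\zeta>0$. We say that $x$ *beats* $y$ if $f(y)>f(x)+\zeta$. Put
$$b=\eta N,\qquad a=d\operatorname{Log}(b/d).$$
Let $\bar{\mathcal H}$ be the closure of $\mathcal H$ in the product space $\{0,1\}^{\mathcal P\times\mathcal U}$. It is compact and has the same traces as $\mathcal H$ on finite sets.

The *one-shot rule* receives a multiset of recorded pairs and a new context. It proceeds as follows.

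1. **Split.** Put each pair into $S$ independently with probability $1/2$. Let $T$ be the multiset consisting of the contexts of the remaining pairs and the new context. Let $e(h)$ be the number of pairs in $S$ that $h$ rejects.

2. **Price.** For each Radon probability measure $w$ on $\bar{\mathcal H}$, define
$$c_w(x,u)=\int\frac{\mathbf 1\{(x,u)\notin h\}}{a+e(h)}\,dw(h).$$

3. **Respond.** For each context $u$ in $T$, let $v_w(u)$ minimize $f$, to within $\zeta$, over the nonempty set
$$\Big\{x\in\mathcal P:\ c_w(x,u)\le \frac1b+\inf_{x'\in\mathcal P}c_w(x',u)\Big\}.\tag{2}$$

4. **Mix.** Counting contexts with multiplicity, let
$$\Phi(v,h)=\frac{\#\{u\in T:(v(u),u)\notin h\}}{a+e(h)}.$$
Among finitely supported distributions on the responses $v_w$, choose $\mu$ so that $\max_h\mathbb E_{v\sim\mu}\Phi(v,h)$ is within $1$ of its infimum. Draw $v\sim\mu$ and return its value at the new context.

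All choices in Steps 2–4 depend only on the multisets $S$ and $T$. In particular, $\mu$ does not depend on which context is new.

The *two-shot rule* runs the one-shot rule twice, independently, and returns the decision with the smaller objective value.

## 4.2. A data-driven price for infeasibility

The price does two jobs. Generated decisions have low prices, which limits rejections. A decision that beats them must have a high price, which limits losses.

**Lemma 1.** *Write $T=(u_i)_{i\in I}$ and attach an arbitrary $x_i\in\mathcal P$ to each $u_i$. For $R\subseteq I$, let*
$$W(R)=\max_{h\in\bar{\mathcal H}}\frac{\#\{i\in R:(x_i,u_i)\notin h\}}{a+e(h)}.$$
*Then the following statements hold.*

1. *For every response $v_w$ and every $R\subseteq I$, the decision $x_i$ beats $v_w(u_i)$ for at most $bW(R)$ indices $i\in R$.*
2. *For every $h$, we have $\mathbb E_{v\sim\mu}\Phi(v,h)\le1+|I|/b+W(I)$.*

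*Proof of Lemma 1.* Integration against $w$ gives $\sum_{i\in R}c_w(x_i,u_i)\le W(R)$. If $x_i$ beats $v_w(u_i)$, then $x_i$ lies outside the set (2), so its price exceeds $1/b$. This proves the first statement.

By (2), $c_w(v_w(u_i),u_i)\le1/b+c_w(x_i,u_i)$. Summing over $I$ gives
$$\int\Phi(v_w,h)\,dw(h)\le M:=|I|/b+W(I)\quad\text{for every }w.\tag{3}$$
Each function $\Phi(v,\cdot)$ depends on finitely many coordinates, so it is continuous on $\bar{\mathcal H}$.

Suppose that the infimum in Step 4 is $M'>M$. Then the convex hull of the functions $\Phi(v_w,\cdot)$ misses the open convex set $\{g\in C(\bar{\mathcal H}):\max g<M'\}$. Separate the two sets by a nonzero continuous linear functional that is bounded above on the latter. This functional is positive, so after normalization it is integration against a Radon probability measure $w$. Every response $v$ then satisfies $\int\Phi(v,h)\,dw(h)\ge M'$, contradicting (3). Hence the infimum is at most $M$. $\square$

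## 4.3. In-sample guarantees

We next apply Lemma 1 to the recorded decisions that Step 1 withholds.

**Lemma 2.** *Fix any pairs $z_1,\dots,z_t$ with $t\le N$. Let $g_i$ be the output of the two-shot rule given $(z_j)_{j\ne i}$ and the context $u_i$. Then*
$$\sum_{i=1}^t\Pr\{x_i\text{ beats }g_i\}\le Cb.\tag{4}$$
*Moreover, if $h\in\mathcal H$ rejects $e_t(h)$ of the $t$ pairs, then*
$$\sum_{i=1}^t\Pr\{(g_i,u_i)\notin h\}\le\frac{36\,(a+e_t(h))}{\eta}.\tag{5}$$

*Proof of Lemma 2.* Let $S$ be a uniformly random subset of $[t]$, and let $T$ contain the remaining contexts. Conditional on $i\notin S$, this is exactly the split made by the one-shot rule when $z_i$ is left out. Consequently, a sum of one-shot probabilities over $i\in R$ equals twice the expected count of the corresponding events over $R\setminus S$.

We first bound $W$. Fix a nonempty $R\subseteq[t]$. Let $A$ range over the sets of indices in $R$ rejected by a classifier; there are at most $\Pi(|R|)$ such sets. Each satisfies
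$$\mathbb E\big[(3/2)^{|A\setminus S|}(1/2)^{|A\cap S|}\big]=1.$$
Define $Z=\max_A\big(|A\setminus S|\log\frac32-|A\cap S|\log2\big)_+$. By Jensen's inequality,
$$\mathbb EZ\le\log(1+\Pi(|R|))\le2d\operatorname{Log}(|R|/d)\le2a\operatorname{Log}(|R|/b).$$
If $A$ comes from $h$, then $|A\cap S|\le e(h)$, and so $|A\setminus S|\le\frac52Z+2e(h)$. Therefore
$$\mathbb E\,W(R\setminus S)\le2+\frac{5\,\mathbb EZ}{2a}\le7\operatorname{Log}(|R|/b).\tag{6}$$

By Lemma 1 and (6), the sum of the one-shot rejection probabilities is at most
$$2(a+e_t(h))\big(1+t/b+7\operatorname{Log}(t/b)\big)\le18(a+e_t(h))/\eta,$$
where we used $t/b\le1/\eta$ and $\operatorname{Log}(1/\eta)\le1/\eta$. A union bound over the two runs proves (5).

Now let $p_i$ be the probability that $x_i$ beats the one-shot output. Lemma 1 and (6) give
$$\sum_{i\in R}p_i\le14\,b\operatorname{Log}(|R|/b)\quad\text{for every nonempty }R\subseteq[t].\tag{7}$$
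The two-shot output is beaten only if both runs are beaten, so the left side of (4) is $\sum_ip_i^2$. Order the indices so that $p_1\ge p_2\ge\cdots$. The indices $i\le b$ contribute at most $b$. For $j\ge0$, consider the block $2^jb<i\le2^{j+1}b$. Applying (7) to initial segments shows that each $p_i$ in this block is at most $14(j+2)2^{-j}$, and that their sum is at most $14b(j+2)$. Hence
$$\sum_ip_i^2\le b+196\,b\sum_{j\ge0}(j+2)^22^{-j}\le Cb.\qquad\square$$

With a single run, (7) would give only $Cb\operatorname{Log}(1/\eta)$. The second run removes this logarithm.

# 5. Generalization of feasibility and optimality to unseen instances

Given a rule and $N$ data points, its *averaged generator* draws $t$ uniformly from $\{\lfloor N/2\rfloor+1,\dots,N\}$ and applies the rule to the first $t-1$ points. The following lemma is a form of the argument of Aden-Ali et al. (2023). We prove it in EC.1.

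**Lemma 3.** *Let $z_1,\dots,z_N$ be i.i.d. Let $\ell(D;z)\in[0,1]$ be the loss at $z$ of a rule trained on the multiset $D$, and put $\Lambda_t=\sum_{i\le t}\ell((z_j)_{j\le t,\,j\ne i};z_i)$. For any $s>0$, with probability at least $1-2e^{-s}$, the expected loss of the averaged generator on a new point is at most*
$$\frac8N\Big(\max_{N/2<t\le N}\Lambda_t+s\Big).$$

Our first theorem holds for every data distribution.

**Theorem 1.** *Let $G$ be the averaged generator of the two-shot rule. Fix $h\in\mathcal H$, and let $\hat\nu(h)$ be the fraction of the data that $h$ rejects. For any $\beta\in(0,1)$, with probability at least $1-\beta$ over the data, a new pair $(x,u)$ satisfies*
$$\mathbb P\{x\text{ beats }G(u)\}\le C\Big(\eta+\frac{\log(e/\beta)}N\Big),\tag{8}$$
$$\mathbb P\{(G(u),u)\notin h\}\le C\Big(\frac{\hat\nu(h)}\eta+\psi\Big(\frac{\eta N}d\Big)+\frac{\log(e/\beta)}N\Big).\tag{9}$$

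*Proof of Theorem 1.* Apply Lemma 3 with $s=\log(4/\beta)$ to two losses: the probability of being beaten and the probability of being rejected by $h$. By Lemma 2, the corresponding values of $\Lambda_t$ are at most $C\eta N$ and $36(a+N\hat\nu(h))/\eta$. If $\eta N\ge d$, then $a/(\eta N)=\psi(\eta N/d)$. Otherwise (9) is trivial. $\square$

The generator does not depend on $h$. Under Assumption 1, we may therefore take $h=h^*$, and (9) bounds the probability that $G(u)\notin\mathcal N_\delta(\mathcal X(u))$. More generally, we may take any classifier supported within $\delta$ of the feasible sets. The term $\hat\nu(h)/\eta$ then accounts for misspecification and for infeasible records.

We now state the main guarantee.

**Theorem 2.** *Suppose that Assumption 1 holds. The following generators can be constructed from the $N$ recorded pairs, without an oracle. Each bound holds with probability at least $1-\beta$, for any $\beta\in(0,1)$.*

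1. *For any $\tau>\epsilon$, a generator with*
$$\operatorname{err}_\tau(G)\le\theta+C\Big(\sqrt\rho+\frac{\log(e/\beta)}{\kappa N}\Big).$$
2. *For any $\tau\ge2\epsilon+\delta L$, a generator with*
$$\operatorname{err}_\tau(G)\le C\Big(\theta+\rho+\frac{\log(e/\beta)}{\kappa N}\Big).$$

*Proof of Theorem 2.* We prove the first statement here and the second in EC.2. We may assume $\kappa N\ge d$. Apply Theorem 1 with $h=h^*$, $\zeta=\tau-\epsilon$ and $\eta=\kappa\sqrt\rho$. Since $\eta\le\kappa$,
$$\psi(\eta N/d)\le\frac{d\operatorname{Log}(\kappa N/d)}{\kappa N\sqrt\rho}=\sqrt\rho .$$
Thus (9) bounds the probability of leaving $\mathcal N_\delta(\mathcal X(u))$ as required.

Suppose that $u$ is covered and $f(G(u))\ge f^*(u)+\tau$. Given $u$, a new recorded decision is independent of $G(u)$, and it beats $G(u)$ with probability at least $\kappa$. Hence
$$\mathbb P\{f(G(u))\ge f^*(u)+\tau\}\le\theta+\kappa^{-1}\,\mathbb P\{x\text{ beats }G(u)\}.$$
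Inequality (8) completes the proof. $\square$

Neither bound involves a class of generators, and $n$ enters only through the parameters $d$, $\kappa$ and $\theta$. When fast evaluation is needed, one can fit a model to $G$. For a class $\mathcal F$ of maps $\mathcal U\to\mathbb R^n$, let
$$\mathfrak R_M(\mathcal F)=\mathbb E\sup_{F\in\mathcal F}\frac2M\sum_{i=1}^M\sigma_i^{\mathsf T}F(u_i),$$
where the $\sigma_i$ are independent uniform sign vectors.

**Corollary 1.** *Fix a generator $G$. Draw $M$ fresh contexts $u_i'$ and independent outputs $g_i\sim G(u_i')$. With probability at least $1-\beta$, for every $\gamma>0$ and every $F\in\mathcal F$, the Euclidean projection $F^*$ of $F$ onto $\mathcal P$ satisfies*
$$
\begin{aligned}
&\mathbb P\{f(F^*(u))-\tau-\gamma<f^*(u)<f(F^*(u))+\delta L+\gamma\}\\
&\quad\ge1-\operatorname{err}_\tau(G)-\frac{\frac1M\sum_i|f(F^*(u_i'))-f(g_i)|+K\sqrt{\frac{\log(1/\beta)}{2M}}+\sqrt2\,L\,\mathfrak R_M(\mathcal F)}\gamma .
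\end{aligned}
$$

*Proof of Corollary 1.* The loss $|f(F^*(u))-f(g)|$ lies in $[0,K]$. By the standard Rademacher bound (Bartlett and Mendelson 2002), its mean exceeds its empirical mean by at most $K\sqrt{\log(1/\beta)/(2M)}$ plus the Rademacher complexity of the loss class, uniformly in $F$. Maurer (2016) shows that scalar $L$-Lipschitz functions of $F(u_i')$ have Rademacher complexity at most $\sqrt2L\,\mathfrak R_M(\mathcal F)$. This applies because projection is nonexpansive.

By Markov's inequality, the displayed fraction bounds the probability that the loss exceeds $\gamma$. If the loss is at most $\gamma$ and $G(u)$ is $\tau$-acceptable, the displayed event holds. $\square$

When a $\delta$-barrier is known, take $G=x^\lambda$ and $\tau=\epsilon$. Then $\operatorname{err}_\tau(G)=0$ and we recover (1); the smaller constant is a direct consequence of Maurer's inequality. When the barrier is unknown, Theorem 2 supplies $G$ and bounds the one additional term.

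# 6. Limits of learning from feasible decisions

We now show that the rates and the thresholds between them are sharp. The proofs are in EC.3. Learners may be randomized and may return any decision, and expectations are over the data.

**Theorem 3.** *Fix $\delta,\epsilon,L,\tau>0$, $d\ge2$, $\kappa\in(0,1/2]$ and $N\ge d/\kappa$. For each statement below, there are a problem in $\mathbb R^2$ and a class of VC dimension at most $d$ with the following property. For every learner, the stated bound holds on some instance that satisfies Assumption 1, has feasible records, and has $\theta=0$.*

1. *If $\tau<\epsilon$, then $\mathbb E\operatorname{err}_\tau(G)\ge c$.*
2. *If $\tau<2\epsilon+\delta L$, then $\mathbb E\operatorname{err}_\tau(G)\ge c\sqrt\rho$.*
3. *For every $\tau$, $\mathbb E\operatorname{err}_\tau(G)\ge c\rho$.*
4. *For every $\tau$, even if learners have any prescribed finite budget of calls to a feasibility oracle, $\mathbb E\operatorname{err}_\tau(G)\ge cd/(\kappa N)$.*

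The generators in Theorem 2 do not depend on $\beta$. Integrating their tail bounds and applying Theorem 3 gives the table in Section 1.2. Statement 4 shows that, for $\tau\ge2\epsilon+\delta L$, an oracle could improve the worst-case rate by at most a logarithm.

**Proposition 1.** *Fix $\delta,\zeta>0$, $d\ge2$, $N$ and $\eta\in(0,1/16]$. There are a class of VC dimension at most $d$ and a family of instances satisfying Assumption 1 with the following property. Any learner whose expected probability of being beaten is at most $\eta$ on every instance has, on some instance,*
$$\mathbb E\,\mathbb P\{G(u)\notin\mathcal N_\delta(\mathcal X(u))\}\ge c\,\psi(\eta N/d).$$

Together with Theorem 1, this gives the sample complexity $\Theta(d\log(1/\alpha)/(\alpha\eta))$ for all sufficiently small $\alpha$ and $\eta$.

# 7. Conclusion

Out-of-sample $(\delta,\epsilon)$-optimality does not require a certified $\delta$-barrier. It suffices that a class of finite VC dimension contains one and that the record includes near-optimal decisions with some frequency. Under these conditions we also obtain $\delta$-feasibility, at optimal rates. Two questions remain open: which classes admit efficient implementations, and how much an oracle helps when $\epsilon<\tau<2\epsilon+\delta L$.

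# Electronic Companion

## EC.1. Proof of the leave-one-out conversion (Lemma 3)

If $Y\in[0,1]$ has mean $m$, convexity gives $\mathbb Ee^{-Y}\le e^{-m/2}$ and $\mathbb Ee^Y\le e^{2m}$. Put $Y_t=\ell((z_j)_{j<t};z_t)$ and $r_t=\mathbb E[Y_t\mid z_1,\dots,z_{t-1}]$. All sums below run over $N/2<t\le N$.

Successive conditioning gives $\mathbb E\exp\sum_t(r_t/2-Y_t)\le1$. Hence, with probability at least $1-e^{-s}$,
$$\sum_tr_t\le2\sum_tY_t+2s.$$

Let $\mathcal G_t$ be generated by the multiset $\{z_1,\dots,z_t\}$ and by $z_{t+1},\dots,z_N$. Exchangeability gives $\mathbb E[Y_t\mid\mathcal G_t]=\Lambda_t/t$. The variables $Y_{t'}$ for $t'>t$ and $\Lambda_{t'}$ for $t'\ge t$ are $\mathcal G_t$-measurable. Conditioning successively, starting from the smallest $t$, gives $\mathbb E\exp\sum_t(Y_t-2\Lambda_t/t)\le1$. Hence, with probability at least $1-e^{-s}$,
$$\sum_tY_t\le2\sum_t\Lambda_t/t+s.$$

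There are at least $N/2$ indices, each larger than $N/2$. On both events, the average of the $r_t$ is therefore at most $8(\max_t\Lambda_t+s)/N$. This average is the expected loss of the averaged generator. $\square$

## EC.2. Proof of the fast rate (Theorem 2, Statement 2)

Split the data into parts of sizes $N_1=\lfloor N/2\rfloor$ and $N_2=N-N_1$. Let $s=\log(5/\beta)$. We may assume that $\kappa N\ge d$ and $\kappa N_1\ge8s$, since otherwise the claim is trivial.

### EC.2.1. The rule

Let $\mathcal V\subseteq\mathcal H$ consist of the classifiers that accept the whole first part. Almost surely, $h^*\in\mathcal V$. Put $f_h(u)=\inf\{f(x):(x,u)\in h\}$, with $\inf\emptyset=+\infty$.

Given a multiset of contexts $u_1,\dots,u_t$ that includes the new one, choose $h\in\mathcal V$ and $v_1,\dots,v_t\in\mathcal P$ to minimize the integer
$$J(h,v)=\#\{i:f(v_i)>f_h(u_i)+\epsilon+\delta L\}+\max_{h'\in\mathcal V}\#\{i:(v_i,u_i)\notin h'\}.$$
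Make this choice as a function of the multiset. Return $v_i$ for a uniformly random index $i$ whose context equals the new one. Let $G$ be the averaged generator of this rule, applied to the $N_2$ contexts of the second part.

### EC.2.2. Near-optimal companions

Define a distribution $\mathbb Q$ with the same context marginal as $\mathbb P$. At a covered context, condition the recorded decision on $f(x)<f^*(u)+\epsilon$. At other contexts, leave its law unchanged. Then $\kappa\mathbb Q\le\mathbb P$.

For the analysis, attach a decision $y_i$ to each context of the second part, so that the pairs $(y_i,u_i)$ are i.i.d. from $\mathbb Q$ and independent of the first part. Let $U$ count the uncovered contexts in the second part, and put
$$Y=\max_{h\in\mathcal V}\#\{i:(y_i,u_i)\notin h\}.$$
Since $\mathbb Ee^U\le e^{2\theta N}$, we have $U\le2\theta N+s$ with probability at least $1-e^{-s}$.

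We bound $Y$ by the double-sample argument (Blumer et al. 1989). As $\kappa\mathbb Q\le\mathbb P$, each pair of the first part can be generated by taking, with probability $\kappa$, the next term of an independent i.i.d. sequence from $\mathbb Q$. By Chernoff's bound, the first $m=\lceil\kappa N_1/2\rceil$ terms are all used with probability at least $1-e^{-s}$. Note that $2m\le\kappa N$.

Partition the second part into $k\le5/\kappa$ blocks of size at most $m$. Let $Y_j$ be the largest number of companions in block $j$ rejected by a classifier that accepts those $m$ terms. Pair each companion in the block with a distinct term, and swap each pair independently with probability $1/2$. This preserves the joint law. For a fixed trace with at least $y$ rejected points, all of them land in the block with probability at most $2^{-y}$. Therefore
$$\Pr\{Y_j\ge y\}\le\Pi(2m)2^{-y},\qquad \mathbb E\,2^{Y_j/2}\le4\Pi(2m).$$
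Jensen's inequality gives $\mathbb E\,2^{\sum_jY_j/(2k)}\le4\Pi(2m)$. Also $\log\Pi(2m)\le\kappa N\rho$. By Markov's inequality, with probability at least $1-2e^{-s}$,
$$Y\le\sum_jY_j\le C(N\rho+s/\kappa).$$

### EC.2.3. Counting failures

Consider the first $t$ contexts of the second part. At each covered context,
$$f(y_i)<f^*(u_i)+\epsilon\le f_{h^*}(u_i)+\delta L+\epsilon.$$
Hence $J(h^*,y)\le U+Y$, and the chosen minimizer $(\hat h,v)$ also satisfies $J(\hat h,v)\le U+Y$.

Discard the indices at which $h^*$ rejects $v_i$ or $f(v_i)>f_{\hat h}(u_i)+\epsilon+\delta L$. There are at most $J(\hat h,v)$ of them. Also discard the indices that are uncovered or at which $\hat h$ rejects $y_i$. There are at most $U+Y$ of these. At every remaining index, $v_i\in\mathcal N_\delta(\mathcal X(u_i))$ and
$$f(v_i)\le f_{\hat h}(u_i)+\epsilon+\delta L\le f(y_i)+\epsilon+\delta L<f^*(u_i)+2\epsilon+\delta L.$$

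The rule computes the same minimizer whichever context is left out. Its leave-one-out failure count therefore satisfies $\Lambda_t\le2U+2Y$. Apply Lemma 3 conditionally on the first part. The exceptional events have total probability at most $5e^{-s}=\beta$, and the claimed bound follows. $\square$

## EC.3. Proofs of the lower bounds (Theorem 3 and Proposition 1)

In each proof we draw the instance at random from a finite family. A lower bound on the average then holds for some member.

### EC.3.1. A hidden line

Let $k=\lfloor d/2\rfloor\ge d/3$, and fix $\kappa_0\in(0,1]$ and $p\in(0,1/2]$. Put $\xi=\kappa_0pN/k$. Let $q$ be the smallest power of two such that $q\ge64$ and $q\log q\ge4\xi$. Then
$$1/q\ge\psi(\xi)/64.\tag{EC.1}$$
This is clear if $q=64$. Otherwise $(q/2)\log(q/2)<4\xi\le q^2$, which gives $\log(q/2)\ge\frac14\operatorname{Log}\xi$ and $q<32\xi/\operatorname{Log}\xi$.

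Let $\Omega=[k]\times\mathbb F_q^2$. Choose one nonvertical line uniformly and independently in each of the $k$ planes, and let $\Gamma$ be their union. Each point lies in $\Gamma$ with probability $1/q$. Two points determine a line, so the possible sets $\Gamma$ form a class of VC dimension at most $2k\le d$.

An *observation* is a uniform $\omega\in\Omega$ together with a mark. With probability $1-\kappa_0$, the mark is $*$. Otherwise it is a Bernoulli variable with mean $p\,\mathbf 1\{\omega\notin\Gamma\}$.

**Lemma EC.1.** *Let an event $E$ be determined by $N$ observations, a fresh uniform $\omega_0\in\Omega$, and independent randomness. Then*
$$\Pr(E\mid\omega_0\in\Gamma)+\Pr(E^c\mid\omega_0\notin\Gamma)\ge1/2.$$

*Proof of Lemma EC.1.* Condition on $\omega_0$ and on the lines in the other planes. These are independent of the event $\omega_0\in\Gamma$. Let $P_0$ be the law of one observation when the plane of $\omega_0$ contains no line. Adding a line $l$ gives the density $1+\mathbf 1\{\omega\in l\}\,g(\text{mark})$ with respect to $P_0$, where
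$$g(*)=0,\qquad g(1)=-1,\qquad g(0)=p/(1-p).$$
Under $P_0$, at each point of this plane, $g$ has mean zero and second moment $\kappa_0p/(1-p)\le2\kappa_0p$. The likelihood ratios $D_l$ of the $N$ observations therefore satisfy
$$\mathbb E_0[D_lD_{l'}]\le\exp\Big(\frac{2\kappa_0pN\,|l\cap l'|}{kq^2}\Big)\le q^{|l\cap l'|/(2q)}.$$

Distinct lines share at most one point. Thus a uniform mixture over at least $q$ lines has $\chi^2$-divergence from $P_0^N$ at most $q^{-1/2}+q^{1/(2q)}-1\le1/4$. Its total variation distance from $P_0^N$ is then at most $1/4$. Both conditional laws in the lemma are such mixtures, so their distance is at most $1/2$. $\square$

### EC.3.2. The decision space

Rescale the objective so that $L=1$, and let $f(x)=x_1$ on a sufficiently large box in $\mathbb R^2$. Fix a small $r\in(0,\min\{\epsilon,\delta\})$, and put
$$m=\epsilon-r,\qquad\delta'=\delta-r.$$

Use finitely many horizontal *rows* of height $r$, separated by more than $2\delta$. The *strip* of a row is its $\delta$-neighborhood, so distinct strips are disjoint. A *tile at $v$* is the square in a given row with first coordinate in $[v,v+r]$. *Recording* a tile means recording its lower left corner.

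We use two facts. Every point within distance less than $\delta$ of a tile at $v$ has objective value greater than $v-\delta$. Tiles at $v$ and $v+\delta'$ in the same row lie in each other's $\delta$-neighborhoods.

The *poor tile* lies in its own row, at $2\epsilon+2\delta+\tau$.

### EC.3.3. Statement 3 and Proposition 1

Let the context be uniform on $\Omega$. The feasible set contains the poor tile and, if $\omega\notin\Gamma$, a tile at $0$ in a fixed row. Record the latter with probability $p$ when it is present, and record the poor tile otherwise. Let the classifiers be these feasible sets. The data are then the observations of Lemma EC.1 with $\kappa_0=1$.

For Statement 3, take $p=\kappa$, so that every context is covered. Let $E$ be the event $f(G(\omega_0))<\tau$. The output fails on $E$ when $\omega_0\in\Gamma$, and it fails on $E^c$ when $\omega_0\notin\Gamma$. By Lemma EC.1 and (EC.1), the average failure probability is at least $1/(2q)\ge c\rho$.

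For Proposition 1, take $p=8\eta$ and move the poor tile to $\zeta+\delta$. Let $E$ be the event $f(G(\omega_0))\le\zeta$. The learner's guarantee gives
$$\eta\ge(1-1/q)\,p\,\Pr(E^c\mid\omega_0\notin\Gamma),$$
so this conditional probability is at most $1/4$. By Lemma EC.1, $\Pr(E\mid\omega_0\in\Gamma)\ge1/4$. The output thus lies outside $\mathcal N_\delta(\mathcal X(\omega_0))$ with probability at least $1/(4q)\ge c\,\psi(\eta N/d)$. $\square$

### EC.3.4. Statement 2

Choose $r$ so that $2\epsilon+\delta-4r\ge\tau$. Take $\kappa_0=\kappa$ and $p=\sqrt\rho/2$. Let the context $u=(\omega,j)$ be uniform on $\Omega\times[J]$, for a large integer $J$.

Draw $\Gamma$. Form a set $A$ by including each context with $\omega\notin\Gamma$ independently with probability $p$. Draw an independent uniform label $\iota\in[J]$. Give every possible triple $(\Gamma,A,\iota)$ its own *private row*, and use two further common rows, numbered 1 and 2. Each feasible set consists of the poor tile and the following tiles.

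| Context | Private row | Row 1 | Row 2 | Recorded with probability $\kappa$ |
|---|---|---|---|---|
| $u\in A$ | at $0$ | at $m$ | at $2m+2\delta'$ | Row 1 |
| $u\notin A$, $\omega\notin\Gamma$ | none | at $m+\delta'$ | at $2m+\delta'$ | Row 2 |
| $\omega\in\Gamma$ | none | none | at $2m+\delta'$ | Row 2 |

With the remaining probability, record the poor tile. The decisions in the last column have gaps $m$, $m$ and $0$, so every context is covered.

The classifier of $(\Gamma,A,\iota)$ accepts:

- the poor tile and both Row 2 tiles, at every context;
- both Row 1 tiles, when $\omega\notin\Gamma$;
- its private tile, when $u\in A$.

It is a $\delta$-barrier. A pair $(x,u)$ with $x$ in a private row is accepted by at most one classifier, so it belongs to no shattered set of size two or more. The only other pairs with nonconstant labels are labeled according to $\Gamma$. The VC dimension is therefore at most $2k\le d$.

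Let $E$ be the event that the output lies in the strip of Row 1. If $\omega\in\Gamma$, then $E$ implies failure. If $u\in A$, the optimal value is $0$. Every point within $\delta$ of the feasible Row 2 tile then has value greater than
$$2m+2\delta'-\delta=2\epsilon+\delta-4r\ge\tau,$$
and points near the poor tile also exceed $\tau$. So for $u\in A$, the event $E^c$ implies failure unless the output lies in the correct private strip. That has probability at most $1/J$, because the output is independent of $\iota$ given $(\Gamma,A)$.

Except with probability $(N+1)^2/J$, the training contexts and the new context have distinct second coordinates. Conditional on such coordinates, the data are the observations of Lemma EC.1: the poor tile, Row 1 and Row 2 give the marks $*$, $1$ and $0$. A new context with $\omega_0\notin\Gamma$ lies in $A$ with probability $p$, independently of the data. The average failure probability is therefore at least
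$$\frac12\min\Big\{\frac1q,\frac p2\Big\}-\frac{(N+1)^2+1}J.$$

Finally, put $x=\kappa N/d\ge1$. Then $\xi\le\frac32\sqrt{x\operatorname{Log}x}$, and so
$$\psi(\xi)\ge\frac{\operatorname{Log}\sqrt x}{\frac32\sqrt{x\operatorname{Log}x}}\ge\frac{\sqrt\rho}3.$$
By (EC.1), the failure probability is at least $c\sqrt\rho$ for sufficiently large $J$. $\square$

### EC.3.5. Statements 1 and 4

For Statement 1, choose $r$ so that $\epsilon-2r\ge\tau$. Let the context be uniform on $[2N]$, and let $A$ be a uniformly random subset of the contexts. Give each possible $A$ its own private row. On $A$, the feasible set consists of the private tile at $0$ and a tile at $m$ in a common row. Off $A$, it is the tile at $m+\delta'$ in the common row. Always record the tile in the common row, so that every context is covered.

The classifier of $A$ accepts both common tiles everywhere, and its private tile on $A$. It is a $\delta$-barrier, and the class has VC dimension at most one. An acceptable decision has value less than $\tau$ on $A$. Off $A$, it has value greater than $m+\delta'-\delta\ge\tau$. The new context is unseen with probability at least $1/2$, and its membership in $A$ is then an independent fair coin. The average failure probability is at least $1/4$.

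For Statement 4, let $Q$ be the oracle budget. Give each of the contexts $1,\dots,d$ probability $1/(2\kappa N)$, and give the remaining probability to a context where only the poor tile is feasible. At context $i\in[d]$, the feasible set consists of the poor tile and a tile at $0$, whose row is chosen independently and uniformly from $2(Q+1)$ candidates. Record the latter tile with probability $\kappa$, and the poor tile otherwise. Let the classifiers be these feasible sets. A shattered set contains at most one point for each $i\in[d]$ and no others, so the VC dimension is at most $d$.

For each $i$, the optimal tile is absent from the data with probability at least $1/2$. In that case, the $Q$ queries and the output together meet its strip at context $i$ with probability at most $1/2$. The average failure probability is therefore at least $d/(8\kappa N)$. $\square$
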